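\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\JJ}{\mathcal J}
\newcommand{\GG}{\mathcal G}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{The exact vanishing viscosity limit of the optimality conditions for rate independent systems with history variable}
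\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which optimality conditions survive the vanishing viscosity limit in the control of a finite dimensional rate independent evolution with history. The dissipation is polyhedral, and the stiffness and viscosity are arbitrary symmetric positive definite matrices. We give a system for an adjoint state of bounded variation and a measure multiplier. A control satisfies it if and only if it is a limit of stationary points of the viscous problems with vanishing residuals. The system depends on the viscosity matrix, although the limit state does not. Its convexification yields Clarke's subdifferential of the reduced objective for all data if and only if the viscosity is a multiple of the stiffness. For the irreversible fatigue model the system is exactly C-stationarity, whereas limits of viscous local minimizers are M-stationary.
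\end{abstract}

\noindent\textbf{Key words.} rate independence, history dependence, optimal control, vanishing viscosity, polyhedral sweeping process, C-stationarity, M-stationarity, Clarke subdifferential

\smallskip
\noindent\textbf{AMS subject classifications.} 34G25, 49J40, 49J52, 49K21, 74R99

\section{Introduction}
We investigate what happens to optimality conditions as $\e\searrow0$ in the history-dependent evolution
\begin{equation}\label{state}
-\partial_q\mathcal E(t,q(t))\in\partial_{\dot q}\mathcal R(\HH(q)(t),\dot q(t))+\e V\dot q(t)\quad\text{a.e.\ in }(0,T),\qquad q(0)=0.
\end{equation}
The state $q$ takes values in $\R^n$. Energy, dissipation and history are given by
\[
\mathcal E(t,q)=\tfrac12\dual{Aq}{q}-\dual{\ell(t)}{q},\qquad
\mathcal R(\zeta,v)=\dual{\kappa(\zeta)}{v}+\sup_{z\in Z}\dual zv,\qquad
\HH(q)(t)=y_0+\int_0^tq\,ds.
\]
The stiffness $A$ and the viscosity $V$ are symmetric positive definite, and $Z$ is a convex polyhedron. For $\e=0$ this is a rate independent system with history variable in the sense of \cite{Bris,B}. The choice
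\begin{equation}\label{fatigue}
A=\alpha\,\Id,\qquad V=\Id,\qquad Z=(-\infty,0]^n
\end{equation}
gives the irreversible damage evolution studied by Betz \cite{B}, which we call the \emph{fatigue model}. Other choices of $Z$ describe dry friction or plasticity with several yield surfaces.

The load $\ell$ is the control. It ranges over $U:=\{\ell\in H^1(0,T;\R^n):\ell(0)=0\}$, and for $\e\ge0$ we consider
\begin{equation}\tag{P$_\e$}\label{P}
\min_{\ell\in U}\ \JJ_\e(\ell):=j(q)+\tfrac12|q(T)-q_d|^2+\tfrac12\|\ell\|_U^2,\qquad q\text{ solves \eqref{state}}.
\end{equation}

Necessary conditions for rate independent control problems are usually obtained by approximation. One either smoothes the state equation in the manner of Barbu \cite{Barbu}, as in \cite{BK,SWW,PFS}, or discretizes it in time, as in \cite{CHHM}. See \cite{BRB} for a recent result with free end time. Among these works, the closest to ours is that of de Pinho, Ferreira and Smirnov \cite{PFS}. They obtain measure multipliers with a sign condition when the Gram matrix of the active normals is nonnegative and diagonally dominant. Without approximation, Brokate and Christof proved strong stationarity for the scalar stop operator \cite{BC1}. They also showed that the solution map of a polyhedral sweeping process is directionally differentiable only for non-obtuse polyhedra \cite{BC2}.

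Betz \cite{B} proposed to leave the viscous problems non-smooth and to pass to the limit in their strong stationarity systems, which contain all first-order information. For the fatigue model she obtained an adjoint state $\xi\in L^\infty$ and a multiplier $\lambda\in W^{-1,\infty}$. She proved a sign condition of C-type under strong restrictions on $\kappa$ and $j$, and left open whether M- or strong stationarity can be reached.

All these approximation results show that certain relations persist in the limit. They do not say whether a better argument would give more. Nor do they identify the controls that can be approached by computing stationary points of \eqref{P} for decreasing $\e$. We answer both questions, with no condition on the angles of $Z$ or on the independence of its normals.

\begin{enumerate}
\item The viscous optimality systems have a limit, which we give in Definition~\ref{def:limit}. Every limit of viscous solutions solves it, and \emph{each of its solutions is such a limit} (Theorems~\ref{thm:limit} and~\ref{thm:attain}). The jumps of the adjoint state follow the viscous dynamics, so $V$ remains visible.
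\item If $V$ is a multiple of $A$, the limit system gives an exact formula for Clarke's subdifferential of $\JJ_0$. For every other $V$ there are data for which it produces elements outside this subdifferential (Theorem~\ref{thm:clarke}).
\item For the fatigue model, the limit system consists of the adjoint equation, the gradient equation and
\[
\dot q^i\xi^i=0,\qquad z^i\lambda^i=0,\qquad \xi^i\lambda^i\ge0,\qquad i=1,\dots,n,
\]
where $z$ is the driving force. Thus viscous strong stationarity yields C-stationarity and nothing more. Limits of viscous \emph{local minimizers} are M-stationary, however small their neighbourhoods of optimality are (Theorem~\ref{thm:M}).
\end{enumerate}

To our knowledge, the converse in the first item is the first result of its kind for a rate independent evolution. Several ideas come from elsewhere. The Lyapunov function in Lemma~\ref{lem:bv} is adapted from the proof that polyhedral sweeping processes are Lipschitz continuous in the maximum norm \cite{DI,K,KV}. A related length bound for products of relaxed projections appears in \cite{GT}. For mathematical programs with complementarity constraints, Scholtes \cite{S} showed that regularized stationary points lead to C-stationarity and that second-order information leads to M-stationarity. Limits of derivatives for the elliptic obstacle problem were characterized in \cite{RW}. For non-convex energies, the viscosity is known to govern the jumps of the state \cite{MRS}. Here it governs the jumps of the adjoint state, even though the energy is convex.

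Section~\ref{sec2} collects what we need about the state equation and the viscous problem. Section~\ref{sec3} contains the uniform bounds, the limit system and the two main theorems. Section~\ref{sec4} relates the limit system to the classical stationarity concepts.

\subsection*{Notation}
We write $\dual\cdot\cdot$ for the Euclidean product and for the pairing of $U^*$ with $U$. The space $U$ carries the $H^1$ product $(\cdot,\cdot)_U$. Besides the Euclidean norm we use $|x|_V:=\dual{Vx}{x}^{1/2}$ and $|x|_*:=\dual{A^{-1}x}{x}^{1/2}$. Superscripts denote components, and $x^+:=\max\{x,0\}$ componentwise. The normal cone of $Z$ at $z$ is $N_Z(z)$, and $\ri$ is the relative interior. Measures are finite Borel measures, and integrable functions are identified with measures. The constants $c,C>0$ may change from line to line.

\section{The state equation and the viscous control problem}\label{sec2}
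The following hypotheses are in force throughout.

\begin{assumption}\label{assu}
\leavevmode
\begin{enumerate}
\item $A,V\in\R^{n\times n}$ are symmetric positive definite, and $Z\subset\R^n$ is a convex polyhedron with nonempty interior.
\item $\kappa:\R^n\to\R^n$ is Lipschitz continuous and differentiable, $\kappa'$ is locally Lipschitz continuous, and $-\kappa(y_0)\in Z$.
\item $j:L^2(0,T;\R^n)\to\R$ is continuously differentiable, and $q_d\in\R^n$.
\end{enumerate}
\end{assumption}

The letter $F$ always denotes a nonempty face of $Z$, possibly $Z$ itself. Let $N_F$ be the normal cone of $Z$ at the points of $\ri F$, and let $W_F$ be its linear span. For $v\in N_Z(z)$, let $F(v)$ be the face on which $\dual v\cdot$ is maximal. Then $v\in N_F$ if and only if $F\subset F(v)$.

Define $M_Fx\in W_F$ by $\dual{VM_Fx}{w}=\dual xw$ for all $w\in W_F$. The matrix $M_F$ is symmetric and positive semidefinite with range $W_F$. Moreover, $M_FVw=w$ for $w\in W_F$, and
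\begin{equation}\label{seminorm}
|x|_F:=\dual{M_Fx}{x}^{1/2}=|M_Fx|_V=\max\{\dual wx:w\in W_F,\ |w|_V\le1\}.
\end{equation}
The subdifferential $\partial|\cdot|_F(x)$ is the set of maximizers in \eqref{seminorm}. If $M_Fx\ne0$, its only element is $M_Fx/|x|_F$.

Projecting onto $Z$ in the scalar product of $V^{-1}$ shows that every $z\in\R^n$ has a unique decomposition
\[
z=y+V\beta(z),\qquad y\in Z,\quad \beta(z)\in N_Z(y).
\]
The map $\beta$ is Lipschitz continuous, and it is the gradient of $\frac12|\beta|_V^2$. The polyhedra $R_F:=F+VN_F$ cover $\R^n$, and on $R_F$ the map $\beta$ is affine with linear part $M_F$. A point of $\ri F+V\ri N_F$ belongs to no other $R_{F'}$. We call such points \emph{regular}.

With the driving force $z:=\ell-Aq-\kappa(\HH(q))$, the inclusion \eqref{state} reads
\begin{equation}\label{ode}
\e\dot q=\beta(z)\quad\text{if }\e>0,\qquad\qquad z\in Z,\ \ \dot q\in N_Z(z)\quad\text{if }\e=0.
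\end{equation}
For $\e>0$ this is a Lipschitz ODE for $(q,\HH(q))$. Its solution map $S_\e:L^2(0,T;\R^n)\to U$ is therefore Lipschitz continuous. For the fatigue model, the convergence in the next statement is \cite[Prop.~2.8]{B}.

\begin{proposition}[Convergence of the states]\label{prop:state}
For $\e=0$ and $\ell\in U$, problem \eqref{state} has a unique solution $S_0(\ell)\in U$. On bounded subsets of $U$, the maps $S_\e$, $\e\ge0$, are uniformly bounded in $U$, and
\begin{equation}\label{lip}
|S_0(\ell_1)(t)-S_0(\ell_2)(t)|\le C\int_0^t|\dot\ell_1-\dot\ell_2|\,ds .
\end{equation}
If $\ell_\e\to\ell$ in $U$ as $\e\searrow0$, then $S_\e(\ell_\e)\to S_0(\ell)$ in $U$.
\end{proposition}

\begin{proof}
Write $u:=\ell-\kappa(\HH(q))=z+Aq$. For two solutions with $\e=0$, monotonicity of $N_Z$ gives $|z_1(t)-z_2(t)|_*\le\int_0^t|\dot u_1-\dot u_2|_*\,ds$. Also $|\dot u_1-\dot u_2|(t)\le|\dot\ell_1-\dot\ell_2|(t)+C\max_{[0,t]}|q_1-q_2|$. Gronwall's lemma yields uniqueness and \eqref{lip}, with $C$ depending on bounds for the states.

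For $\e>0$ we have $\int_0^t\dual{\dot z_\e}{\dot q_\e}\,ds=|\beta(z_\e(t))|_V^2/(2\e)\ge0$. Hence
\begin{equation}\label{energy}
\int_0^t\dual{A\dot q_\e}{\dot q_\e}\,ds\le\int_0^t\dual{\dot u_\e}{\dot q_\e}\,ds .
\end{equation}
Since $|\dot u_\e|\le|\dot\ell_\e|+C|q_\e|$, the uniform bound follows from Gronwall's lemma. Now let $\ell_\e\to\ell$. Along a subsequence, $q_\e\rightharpoonup q$ in $U$, $u_\e\to u$ in $H^1$ and $z_\e\to z$ uniformly. From $\beta(z_\e)=\e\dot q_\e\to0$ in $L^2$ we get $z\in Z$. The inequality $\int_0^T\dual{\dot q_\e}{y-z_\e}\,dt\le0$ for $y\in L^2(0,T;Z)$ passes to the limit, so $q$ solves the problem with $\e=0$. Finally, $\dot q\in N_Z(z)$ implies $\dual{\dot q}{\dot z}=0$ a.e. Thus $q$ satisfies \eqref{energy} with equality, and the convergence is strong.
\end{proof}

\subsection*{The viscous optimality system}
We use the same form of the adjoint equation for all $\e\ge0$. Let $\ell\in U$ have the state $q$, and let $\lambda$ be an $\R^n$-valued measure on $(0,T]$. Put $\Lambda(t):=\lambda([t,T])$ and
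\begin{equation}\label{adj}
\begin{gathered}
\xi(t):=G(t)-A\Lambda(t),\qquad G(t):=q(T)-q_d+\int_t^Tg\,ds,\\
g(t):=j'(q)(t)-\int_{[t,T]}\kappa'(\HH(q))^\top d\lambda .
\end{gathered}
\end{equation}
Thus $\xi$ is left-continuous, has bounded variation and solves $-\dot\xi+A\lambda=g$. We set $\xi(T+):=q(T)-q_d$. The associated \emph{gradient} $p\in U^*$ is
\begin{equation}\label{grad}
\dual ph:=\int_{(0,T]}\dual h{d\lambda}+(\ell,h)_U=\int_0^T\dual{\Lambda}{\dot h}\,dt+(\ell,h)_U .
\end{equation}
Note that $\ell$ and $p$ determine $\lambda$, and hence $\xi$.

\begin{definition}[Viscous gradients]
For $\e>0$, let $D_\e(\ell)$ be the set of gradients associated with those $\lambda\in L^2(0,T;\R^n)$ that satisfy
\begin{equation}\label{visc}
\lambda=\frac1\e\sum_F\chi_FM_F\xi\quad\text{a.e.\ in }(0,T)
\end{equation}
for some measurable $\chi_F\ge0$ with $\sum_F\chi_F=1$ and $\chi_F(t)=0$ whenever $z(t)\notin R_F$.
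\end{definition}

\begin{lemma}[Derivatives of the viscous objective]\label{lem:visc}
Let $\e>0$ and $\ell\in U$. The functional $\JJ_\e$ is locally Lipschitz continuous and directionally differentiable, and the following hold.
\begin{enumerate}
\item[(i)] For each $h\in U$ there is $p\in D_\e(\ell)$ with $\JJ_\e'(\ell;h)=\dual ph$.
\item[(ii)] If $z(t)$ is regular for a.a.\ $t$, then $\JJ_\e$ is G\^ateaux differentiable at $\ell$ and $D_\e(\ell)=\{\JJ_\e'(\ell)\}$.
\item[(iii)] If $r\in U^*$ and $\JJ_\e'(\ell;h)\ge\dual rh$ for all $h\in U$, then $r\in D_\e(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $\beta$ is piecewise affine, Gronwall's lemma shows that $\delta:=S_\e'(\ell;h)$ exists for $h\in L^2$. It is the unique solution of
\[
\e\dot\delta=\beta'(z;w),\qquad w=h-A\delta-\kappa'(\HH(q))\int_0^\cdot\delta\,ds,\qquad\delta(0)=0.
\]
For any $\lambda\in L^2$, integration by parts and \eqref{adj} give
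\begin{equation}\label{parts}
(j'(q),\delta)_{L^2}+\dual{q(T)-q_d}{\delta(T)}-(\lambda,h)_{L^2}
=\int_0^T\Big(\frac1\e\dual{\xi}{\beta'(z;w)}-\dual\lambda w\Big)dt .
\end{equation}
Choose $F_t$ measurably with $z(t)\in R_{F_t}$ and $\beta'(z(t);w(t))=M_{F_t}w(t)$. Solve the linear system \eqref{adj}, \eqref{visc} with $\chi_{F_t}(t)=1$. Then \eqref{parts} vanishes, which proves (i). In the situation of (ii) there is only one choice of $\chi$, so (ii) follows from (i).

For (iii) we argue as in \cite[Lem.~3.4]{B}. By assumption, $\dual rh-(\ell,h)_U\le C(\e)\|h\|_{L^2}$ for $h\in U$. Thus $r$ is the gradient associated with some $\lambda\in L^2$. By density, \eqref{parts} is nonnegative for all $h\in L^2$. Every $w\in L^2$ occurs, since one can first compute $\delta$ and then $h$. Hence, for a.a.\ $t$ and all $w\in\R^n$,
\[
\e\dual{\lambda(t)}w\le\dual{\xi(t)}{\beta'(z(t);w)}\le\max_{F:\,z(t)\in R_F}\dual{M_F\xi(t)}w .
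\]
Separation and measurable selection give \eqref{visc}.
\end{proof}

\section{The limit optimality system}\label{sec3}
We first show that the viscous multipliers are bounded in $L^1$.

\begin{lemma}[A bound independent of the coefficients]\label{lem:bv}
There is a constant $C$, depending only on $A$, $V$ and $Z$, with the following property. If $0\le\gamma_F\in L^\infty(a,b)$, $g\in L^1(a,b;\R^n)$ and $-\dot\xi+A\sum_F\gamma_FM_F\xi=g$, then
\[
\sum_F\int_a^b\gamma_F|M_F\xi|\,dt\le C\big(|\xi(b)|+\|g\|_{L^1}\big).
\]
\end{lemma}

\begin{proof}
We use only that the $M_F$ are finitely many symmetric positive semidefinite matrices with ranges $W_F$. Replacing $\xi$ by $A^{-1/2}\xi$ and $M_F$ by $A^{1/2}M_FA^{1/2}$, we may therefore assume $A=\Id$. Let $h_F:=M_F\xi/|M_F\xi|$, with $h_F:=0$ where $M_F\xi=0$, and solve
\[
\dot y=\sum_F\gamma_FM_F(h_F-y),\qquad y(a)=0 .
\]
Then $\frac d{dt}\dual y\xi=\sum_F\gamma_F|M_F\xi|-\dual yg$. So it suffices to prove $|y|\le C$.

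Let $\mathcal W$ be the finite set of all sums of spaces $W_F$, including $\{0\}$. Let $P_W$ be the orthogonal projector onto $W^\perp$. Since $M_F$ is injective on $(W+W_F)\cap W^\perp$, there is $c>0$ such that $|M_Fx|\ge c|x|$ on all these spaces. We may also assume $\dual{M_Fx}x\ge c|M_Fx|^2$ on $\R^n$. Define $0=b_0<\dots<b_n$ by $c^2(b_{d+1}^2-b_d^2)^{1/2}=1+b_d$, and set
\[
\Psi(y):=\max_{W\in\mathcal W}\big(|P_Wy|^2+b_{\dim W}^2\big).
\]
Suppose that $W$ attains the maximum, and put $d:=\dim W$ and $x:=P_Wy$. Comparison with $\{0\}$ gives $|y-x|\le b_d$. If $W_F\subset W$, then $M_Fx=0$. Otherwise, comparison with $W':=W+W_F$ shows that $x':=x-P_{W'}y\in W'\cap W^\perp$ satisfies $|x'|^2\ge b_{d+1}^2-b_d^2$. As $M_Fx=M_Fx'$, we obtain $c|M_Fx|\ge1+b_d$. In both cases,
\[
\dual x{M_F(h_F-y)}=\dual{M_Fx}{h_F-(y-x)}-\dual{M_Fx}x\le|M_Fx|\,(1+b_d-c|M_Fx|)\le0 .
\]
At almost every time, the derivative of $\Psi(y(t))$ equals that of a term attaining the maximum. It is therefore nonpositive, and $|y|^2\le\Psi(y)\le\Psi(0)\le b_n^2$.
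\end{proof}

\begin{proposition}[Uniform bounds]\label{prop:bound}
For $\ell$ in a bounded subset of $U$ and all $\e>0$, the solutions of \eqref{adj}, \eqref{visc} satisfy
\[
\frac1\e\sum_F\int_0^T\chi_F|M_F\xi|\,dt+\|\lambda\|_{L^1}+\|\xi\|_{W^{1,1}}\le C .
\]
\end{proposition}

\begin{proof}
The states lie in a compact subset of $L^2$, so $j'(q)$ is bounded. Let $L(t)$ be the first term of the assertion, with the integral taken over $(t,T)$. Then $|g(t)|\le|j'(q)(t)|+CL(t)$. Lemma~\ref{lem:bv} on $(t,T)$ gives $L(t)\le C+C\int_t^TL\,ds$. Gronwall's lemma bounds $L$, and the other two bounds follow.
\end{proof}

For $z\in Z$, let $\GG(z)$ be the closure of the set of all finite products
\begin{equation}\label{products}
e^{-s_mAM_{F_m}}\cdots e^{-s_1AM_{F_1}},\qquad s_k\ge0,\quad z\in F_k .
\end{equation}
These matrices are nonexpansive for $|\cdot|_*$, so $\GG(z)$ is compact. For $z\in\inte Z$ it contains only the identity.

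\begin{definition}[The limit system]\label{def:limit}
Let $\ell\in U$, $q=S_0(\ell)$, and let $z$ be the driving force. We denote by $D_0(\ell)$ the set of gradients \eqref{grad} associated with those measures $\lambda$ that, together with $\xi$ from \eqref{adj}, satisfy the following conditions.
\begin{enumerate}
\item[(L1)] $M_{F(\dot q(t))}\,\xi(t)=0$ for a.a.\ $t\in(0,T)$.
\item[(L2)] The non-atomic part of $\lambda$ equals $\sum_F\omega_F\rho_F$, where the $\rho_F\ge0$ are non-atomic measures and
\[
z(t)\in F,\qquad \omega_F(t)\in\partial|\cdot|_F(\xi(t))\qquad\text{for $\rho_F$-a.a.\ }t .
\]
\item[(L3)] $\xi(t)\in\GG(z(t))\,\xi(t+)$ for all $t\in(0,T]$.
\end{enumerate}
\end{definition}

Condition (L3) describes the atoms of $\lambda$, because $A\lambda(\{t\})=\xi(t+)-\xi(t)$.

\begin{theorem}[Passage to the limit]\label{thm:limit}
Let $\e\searrow0$ along a sequence, $\ell_\e\to\ell$ in $U$ and $p_\e\in D_\e(\ell_\e)$. Then a subsequence of $p_\e$ converges strongly in $U^*$ to an element of $D_0(\ell)$.
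\end{theorem}

\begin{proof}
By Proposition~\ref{prop:state}, $q_\e\to q$ and $z_\e\to z$ in $H^1$. Put $\lambda_{F,\e}:=\e^{-1}\chi_{F,\e}M_F\xi_\e$. By Proposition~\ref{prop:bound}, along a subsequence,
\[
|\lambda_{F,\e}|_V\overset*\rightharpoonup\rho_F^*,\qquad \lambda_{F,\e}\overset*\rightharpoonup\omega_F\rho_F^*
\]
as measures on $[0,T]$, where $\omega_F\in W_F$ and $|\omega_F|_V\le1$. Let $\lambda$ be the restriction of $\sum_F\omega_F\rho_F^*$ to $(0,T]$, and define $\xi$, $g$ and $p$ by \eqref{adj} and \eqref{grad}. Let $E$ be the countable set consisting of $0$, $T$ and the atoms of $\rho:=\sum_F\rho_F^*$.

For $t\notin E$ we have $\Lambda_\e(t)\to\Lambda(t)$, and the history terms in \eqref{adj} converge as well. Dominated convergence gives $\Lambda_\e\to\Lambda$ and $g_\e\to g$ in $L^2$. Hence $p_\e\to p$ in $U^*$ and $\xi_\e(t)\to\xi(t)$ for $t\notin E$.

Where $\chi_{F,\e}>0$, we have $\dot q_\e\in N_F$ and $z_\e-V\beta(z_\e)\in F$. The latter function converges uniformly to $z$. Consequently,
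\begin{equation}\label{support}
z(t)\notin F\quad\Longrightarrow\quad \chi_{F,\e}=0\text{ on a fixed neighbourhood of $t$ for all small $\e$}.
\end{equation}

\emph{Proof of (L1).} The $L^1$ norm of $\chi_{F,\e}M_F\xi_\e$ is $O(\e)$. Along a further subsequence, these functions tend to zero a.e.\ and $\dot q_\e\to\dot q$ a.e. Fix such a time $t\notin E$. Since $\sum_F\chi_{F,\e}=1$, there is a face $F$ for which $\chi_{F,\e}(t)$ does not tend to zero. For this face, $M_F\xi(t)=0$ and $\dot q(t)\in N_F$. Thus $W_{F(\dot q(t))}\subset W_F$, and $\xi(t)$ is orthogonal to both spaces.

\emph{Proof of (L2).} Let $\rho_F$ be the restriction of $\rho_F^*$ to the complement of $E$. Then $\sum_F\omega_F\rho_F$ is the non-atomic part of $\lambda$. By \eqref{support}, $z\in F$ holds $\rho_F$-a.e. Let $I$ be an interval centred at $t\notin E$ with end points outside $E$. Then
\[
\limsup_{\e\searrow0}\,\sup_I|\xi_\e-\xi(t)|\le C\rho(I)+\int_I|g|\,ds=:m(I),
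\]
and $m(I)\to0$ as $I$ shrinks to $t$. By \eqref{seminorm}, $\dual{\xi_\e}{\lambda_{F,\e}}=|\xi_\e|_F\,|\lambda_{F,\e}|_V$. Integrating over $I$ and letting $\e\searrow0$, we find
\[
\int_I\dual{\xi(t)}{\omega_F}\,d\rho_F^*\ge\big(|\xi(t)|_F-Cm(I)\big)\rho_F^*(I).
\]
Differentiation of measures gives $\dual{\xi(t)}{\omega_F(t)}\ge|\xi(t)|_F$ for $\rho_F$-a.a.\ $t$. So $\omega_F(t)$ is a maximizer in \eqref{seminorm}.

\emph{Proof of (L3).} Take $a<t<b$ close to $t$ with $a,b\notin E$. If $t=T$, take $b=T$. Let $\Gamma_\e$ be the solution matrix, from time $b$ to time $a$, of $\e\dot x=A\sum_F\chi_{F,\e}M_Fx$. By \eqref{support}, only faces containing $z(t)$ occur for small $\e$. Approximation of the coefficients by step functions and the Lie product formula show that $\Gamma_\e\in\GG(z(t))$. The backward flow is nonexpansive, so
\[
|\xi_\e(a)-\Gamma_\e\xi_\e(b)|_*\le\int_a^b|g_\e|_*\,ds .
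\]
Let $\e\searrow0$ and then $a,b\to t$. Compactness of $\GG(z(t))$ yields (L3).
\end{proof}

We now show that no information was lost in this passage to the limit.

\begin{theorem}[Every solution of the limit system is attained]\label{thm:attain}
Let $\ell\in U$ and $p\in D_0(\ell)$. For all small $\e>0$ there are controls $\ell_\e\in U$ at which $\JJ_\e$ is G\^ateaux differentiable, such that
\[
\ell_\e\to\ell\ \text{ in }U,\qquad \JJ_\e'(\ell_\e)\to p\ \text{ in }U^*\qquad\text{as }\e\searrow0 .
\]
\end{theorem}

\begin{proof}
Let $q,z,\lambda,\xi,g,G$ belong to $\ell$ and $p$. Fix $\eta\in(0,1)$. In this proof, $C$ is independent of $\eta$ and of $\e\le\e_0(\eta)$. We will prescribe the viscous driving force and read off the load from it. The multiplier is reproduced by visits of length $O(\e)$ to the regions $R_F$.

\emph{Step 1: Reduction to finitely many impulses.} An \emph{impulse} consists of a time $t_k\in(0,T]$, a face $F_k\ni z(t_k)$, a number $s_k>0$ and a continuous function $\zeta_k:[0,s_k]\to\R^n$. Its mass is $\mu_k:=\int_0^{s_k}M_{F_k}\zeta_k\,d\sigma$. We construct impulses with $t_1\ge\dots\ge t_m$ such that
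\begin{subequations}
\begin{gather}
\sum_k\int_0^{s_k}|M_{F_k}\zeta_k|\,d\sigma\le C,\label{impa}\\
\Big|\Lambda(t)-\sum_{t_k\ge t}\mu_k\Big|\le C\eta\qquad\text{for all }t\in(0,T],\label{impb}\\
\Big|G(t_k)-A\Big(\sum_{l<k}\mu_l+\int_0^\sigma M_{F_k}\zeta_k\Big)-\zeta_k(\sigma)\Big|_{F_k}\le C\eta\qquad\text{for all $k$ and }\sigma\in[0,s_k].\label{impc}
\end{gather}
\end{subequations}

Select $m_0$ atoms of $\lambda$ so that the remaining atoms have total variation at most $\eta$. For each selected atom $t$, condition (L3) provides a product $\Gamma$ of the form \eqref{products} with $|\Gamma\xi(t+)-\xi(t)|\le\eta/m_0$. Apply its factors successively to $\xi(t+)$. A factor $e^{-sAM_F}$ acting on a vector $x$ defines an impulse at time $t$ with $\zeta(\sigma)=e^{-\sigma AM_F}x$. Since $A\int_0^\sigma M_F\zeta=x-\zeta(\sigma)$, the masses of this chain of impulses add up to $\lambda(\{t\})+O(\eta/m_0)$.

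Join these chains by straight segments, in the order of decreasing time. The result is a backward solution of the equation in Lemma~\ref{lem:bv} on an auxiliary interval. Its right-hand side is supported on the segments and has $L^1$ norm at most $\operatorname{Var}\xi+\eta$. Hence all these impulses together satisfy \eqref{impa}.

For the non-atomic part, divide $(0,T]$ into finitely many intervals $I=(a,b]$ on which $\xi$ oscillates by at most $\eta$ and $\rho_F(I)\le\eta$ for all $F$. To each pair $(I,F)$ with $\rho_F(I)>0$ we assign one impulse with face $F$, constant $\zeta$ and mass $\mu=\int_I\omega_F\,d\rho_F$. If $|\xi|_F\ge\eta$ throughout $I$, take
\[
s=\int_I\frac{d\rho_F}{|\xi|_F},\qquad \zeta=\frac1s\int_I\frac{\xi\,d\rho_F}{|\xi|_F}.
\]
Otherwise take $s=1$ and $\zeta=V\mu$. In that case $|\zeta|_F=|\mu|_V\le\eta$ and $|\xi|_F\le C\eta$ on $I$. In both cases, $sM_F\zeta=\mu$ and $|\zeta-\xi|_F\le C\eta$ on $I$. Place the impulse at a point of $I$ where $z\in F$. As $\rho_F$ is non-atomic, these points can be chosen distinct from each other and from the atoms of $\lambda$.

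These impulses add at most $C\sum_F\rho_F((0,T])$ to \eqref{impa}. The error in \eqref{impb} comes from the discarded atoms, the end points of the chains and the one interval $I$ containing $t$. Each contribution is $O(\eta)$. For the impulses of the non-atomic part, \eqref{impc} follows from \eqref{impb} and $\xi=G-A\Lambda$. Along a chain at time $t$, the vector in \eqref{impc} is constant and equals $A(\Lambda(t+)-\sum_{t_l>t}\mu_l)=O(\eta)$, where $\Lambda(T+):=0$.

\emph{Step 2: Simplification of the state.} Choose $d>0$ so small that the intervals $[t_k-2d,t_k]$ belonging to different times are disjoint and lie in $(0,T]$. Denote their union by $P$. We also require
\[
\int_P\big(1+|g|+|\dot q|^2+|\dot z|^2\big)\,dt\le\eta^2 .
\]
On $[t_k-2d,t_k]$ put $\hat z(t):=z(\min\{2t-t_k+2d,t_k\})$. Then $\hat z=z(t_k)\in F_k$ on $[t_k-d,t_k]$. Fix times $\tau_1>\dots>\tau_m$ with $\tau_k\in(t_k-d,t_k)$.

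Almost every $a\in(0,T)\setminus P$ has the following properties. It is an $L^2$-Lebesgue point of $\dot q$ and $\dot z$ and a continuity point of $\xi$. The relations \eqref{ode} and (L1) hold at $a$. Finally, there are points $b>a$ arbitrarily close to $a$ with $z(b)\in F(\dot q(a))$. For the last property, note that each of the finitely many sets $\{t:z(t)\in F\}$ has at most countably many points that are isolated from the right.

Thus there are arbitrarily short intervals $[a,b]\subset(0,T)\setminus P$ on which $\xi$ oscillates by at most $\eta$ and for which
\[
z(a),z(b)\in F(\dot q(a)),\qquad\int_a^b\big(|\dot q-\dot q(a)|^2+|\dot z-\dot z(a)|^2\big)\,dt\le\eta^2(b-a).
\]
By Vitali's covering theorem we can select finitely many disjoint intervals $I_k=[a_k,b_k]$, $k>m$, of this kind, such that the integral of $|\dot q|^2$ over their complement is at most $2\eta^2$. We call them \emph{loading intervals}.

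For $k>m$ put $v_k:=\dot q(a_k)$ and $F_k:=F(v_k)$, and let $\hat z$ be the affine interpolant of $z$ on $I_k$. At all remaining times put $\hat z:=z$. Define $\hat q\in U$ by $\dot{\hat q}=\sum_{k>m}v_k\mathbf 1_{I_k}$, and set $\hat\ell:=\hat z+A\hat q+\kappa(\HH(\hat q))$. Then
\begin{equation}\label{hat}
\|\hat q-q\|_U+\|\hat\ell-\ell\|_U\le C\eta,\qquad \hat z\in F_k\ \text{ and }\ |\xi|_{F_k}\le C\eta\ \text{ on }I_k\quad(k>m).
\end{equation}

\emph{Step 3: The viscous controls.} For $k\le m$ put $I_k:=[\tau_k-\e s_k,\tau_k]$ and $v_k:=0$. For small $\e$, we have $\hat z\in F_k$ on every $I_k$. The distances of these intervals from each other and from $0$ and $T$ are bounded below independently of $\e$.

Choose a continuous piecewise affine function $y_\e:[0,T]\to Z$ with $y_\e(0)=z(0)$ that equals a fixed point of $\ri F_k$ on $I_k$ and lies in $\inte Z$ at all other positive times. To obtain it, pass through a fixed interior point of $Z$ in each gap. For fixed $\eta$, these functions can be taken bounded in $H^1$. Fix $n_k\in\ri N_{F_k}$ and define $q_\e\in U$, $z_\e$ and $\ell_\e$ by
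\begin{equation}\label{constr}
\begin{gathered}
\dot q_\e:=\sum_k\psi_k\,(v_k+\e n_k),\qquad \psi_k(t):=\min\{1,\e^{-1/2}\operatorname{dist}(t,\R\setminus I_k)\},\\
z_\e:=(1-\e)\hat z+\e y_\e+\e V\dot q_\e,\qquad \ell_\e:=z_\e+Aq_\e+\kappa(\HH(q_\e)).
\end{gathered}
\end{equation}
In the interior of $I_k$, the point $(1-\e)\hat z+\e y_\e$ lies in $\ri F_k$ and $\dot q_\e$ lies in $\ri N_{F_k}$. At positive times outside these intervals, $z_\e\in\inte Z$ and $\dot q_\e=0$. Therefore $\ell_\e\in U$, $\beta(z_\e)=\e\dot q_\e$, and $z_\e$ is regular a.e.

So $q_\e=S_\e(\ell_\e)$, and Lemma~\ref{lem:visc}(ii) applies. The multiplier of $\JJ_\e'(\ell_\e)$ is $\lambda_\e=\e^{-1}M_{F_k}\xi_\e$ on $I_k$ and vanishes elsewhere. Since $\e\ddot q_\e\to0$ in $L^\infty$, we have $q_\e\to\hat q$ and $\ell_\e\to\hat\ell$ in $U$. By Proposition~\ref{prop:bound}, $\|\lambda_\e\|_{L^1}\le C$.

\emph{Step 4: Convergence of the multipliers.} On $I_k$ set $\zeta(t):=\zeta_k((\tau_k-t)/\e)$ if $k\le m$, and $\zeta:=0$ if $k>m$. Define
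\[
\tilde\lambda:=\frac1\e\sum_k\mathbf 1_{I_k}M_{F_k}\zeta,\qquad\tilde\Lambda(t):=\int_t^T\tilde\lambda\,ds,\qquad\tilde\xi:=G-A\tilde\Lambda .
\]
Outside $P$ we have $\tilde\Lambda(t)=\sum_{t_k\ge t}\mu_k$. From \eqref{impa}--\eqref{impc}, \eqref{hat} and the choice of $P$ we obtain
\[
\|\tilde\lambda\|_{L^1}\le C,\qquad\|\tilde\Lambda-\Lambda\|_{L^2}\le C\eta,\qquad|\zeta-\tilde\xi|_{F_k}\le C\eta\ \text{ on every }I_k .
\]
The error $x:=\xi_\e-\tilde\xi$ solves $-\dot x+A(\lambda_\e-\tilde\lambda)=g_\e-g$ with $x(T)=q_\e(T)-q(T)$. On $I_k$,
\[
\dual x{\lambda_\e-\tilde\lambda}=\frac1\e|\xi_\e-\zeta|_{F_k}^2+\dual{\zeta-\tilde\xi}{\lambda_\e-\tilde\lambda}\ge-C\eta\,(|\lambda_\e|+|\tilde\lambda|),
\]
and elsewhere $\lambda_\e=\tilde\lambda=0$. Testing the equation with $A^{-1}x$ gives
\[
\max_{[t,T]}|x|\le C\Big(\sqrt\eta+|x(T)|+\int_t^T|g_\e-g|\,ds\Big).
\]
Integrating the equation shows that $|\Lambda_\e(t)-\tilde\Lambda(t)|$ satisfies the same bound.

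Write $o(1)$ for terms that vanish, uniformly in $t$, when first $\e\searrow0$ and then $\eta\searrow0$. The function $B:=\kappa'(\HH(q))^\top$ is Lipschitz continuous, and
\[
\int_{[t,T]}B\,d(\lambda_\e-\lambda)=B(t)(\Lambda_\e-\Lambda)(t)+\int_t^T\dot B\,(\Lambda_\e-\Lambda)\,ds .
\]
Hence $\int_t^T|g_\e-g|\,ds\le o(1)+C\int_t^T|\Lambda_\e-\tilde\Lambda|\,ds$. Gronwall's lemma gives $\|\Lambda_\e-\tilde\Lambda\|_\infty=o(1)$. In view of \eqref{grad},
\begin{equation}\label{double}
\lim_{\eta\searrow0}\,\limsup_{\e\searrow0}\big(\|\ell_\e-\ell\|_U+\|\JJ_\e'(\ell_\e)-p\|_{U^*}\big)=0 .
\end{equation}
It remains to let $\eta=\eta(\e)$ tend to zero sufficiently slowly.
\end{proof}

\begin{corollary}[The exact limit of viscous stationarity]\label{cor}
For $\bar\ell\in U$ the following are equivalent.
\begin{enumerate}
\item[(a)] Along a sequence $\e\searrow0$ there are $\ell_\e\rightharpoonup\bar\ell$ in $U$ and $r_\e\to0$ in $U^*$ such that $\JJ_\e'(\ell_\e;h)\ge\dual{r_\e}h$ for all $h\in U$.
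\item[(b)] $0\in D_0(\bar\ell)$.
\item[(c)] For all small $\e>0$ there are points $\ell_\e$ of G\^ateaux differentiability of $\JJ_\e$ such that $\ell_\e\to\bar\ell$ in $U$ and $\JJ_\e'(\ell_\e)\to0$ in $U^*$.
\end{enumerate}
The convergence of the controls in (a) is automatically strong.
\end{corollary}

\begin{proof}
In (a), Lemma~\ref{lem:visc} gives $r_\e\in D_\e(\ell_\e)$. By Proposition~\ref{prop:bound}, the functions $\Lambda_\e$ are relatively compact in $L^2$. Then \eqref{grad} shows that $\ell_\e\to\bar\ell$ strongly, and Theorem~\ref{thm:limit} yields (b). Theorem~\ref{thm:attain} shows that (b) implies (c), and (c) clearly implies (a).
\end{proof}

\begin{remark}
Strong stationarity of the viscous problem differs from \eqref{visc} only by conditions at the kinks of $\beta$. The controls in Theorem~\ref{thm:attain} avoid these kinks for almost all times, so those conditions leave no trace in the limit. The residual $r_\e$ covers inexact solution of the viscous problems. It also covers the term $\frac12\|\ell-\bar\ell\|_U^2$ that is commonly added to approximate a given minimizer. We do not claim that the residual can always be chosen to be zero.
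\end{remark}

\section{Comparison with the classical stationarity concepts}\label{sec4}
By \eqref{lip}, $\JJ_0$ is locally Lipschitz continuous. Let
\[
\JJ_0^\circ(\ell;h):=\limsup_{\ell'\to\ell,\ \tau\searrow0}\frac{\JJ_0(\ell'+\tau h)-\JJ_0(\ell')}{\tau}.
\]
This function is upper semicontinuous in $\ell$ and continuous in $h$, and it is the support function of Clarke's subdifferential $\partial_C\JJ_0(\ell)$ \cite[Sec.~2.1]{Clarke}. In the theory of smoothing methods, equality in \eqref{incl} below is called gradient consistency \cite{Chen}. It turns out to single out the viscosity of Duvaut--Lions type, for which $V$ is proportional to $A$.

\begin{theorem}[Consistent viscosities]\label{thm:clarke}
For every $\ell\in U$,
\begin{equation}\label{incl}
\partial_C\JJ_0(\ell)\subset\overline{\operatorname{conv}}\,D_0(\ell).
\end{equation}
Given $A$ and $V$, equality holds for all $\ell$ and all remaining data in Assumption~\ref{assu} if and only if $V$ is a multiple of $A$.
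\end{theorem}

\begin{proof}
\emph{Step 1: The inclusion.} Fix $h\in U$, and take $\ell_k\to\ell$ and $\tau_k\searrow0$ that realize $\JJ_0^\circ(\ell;h)$. Since $\JJ_\e\to\JJ_0$ pointwise, there are $\e_k\searrow0$ for which the corresponding difference quotients of $\JJ_{\e_k}$ have the same limit. At some point $\ell_k'$ between $\ell_k$ and $\ell_k+\tau_kh$, the derivative $\JJ_{\e_k}'(\ell_k';h)$ is at least the difference quotient. Lemma~\ref{lem:visc}(i) and Theorem~\ref{thm:limit} yield $p\in D_0(\ell)$ with $\dual ph\ge\JJ_0^\circ(\ell;h)$. This proves \eqref{incl}.

\emph{Step 2: The viscous derivatives for $V=A$.} Multiplying $V$ by a constant does not change $D_0$, so let $V=A$. Fix $p\in D_0(\ell)$ and a Lipschitz continuous $h\in U$. By density it suffices to show $\dual ph\le\JJ_0^\circ(\ell;h)$. We use the objects from the proof of Theorem~\ref{thm:attain}, with $\eta$ fixed.

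The derivative $\delta_\e:=S_\e'(\ell_\e;h)$ is constant between the intervals $I_k=[a_k,b_k]$. On $I_k$ it solves
\[
\e\dot\delta_\e=M_{F_k}(f_\e-A\delta_\e),\qquad f_\e:=h-\kappa'(\HH(q_\e))\int_0^\cdot\delta_\e\,ds .
\]
This implies $|f_\e-A\delta_\e|_*(t)\le\int_0^t|\dot f_\e|_*\,ds$. By Gronwall's lemma, $\delta_\e$ is bounded and $f_\e$ is Lipschitz continuous, uniformly in $\e$. Since $M_{F_k}A$ is the identity on $W_{F_k}$, we get for $t\in I_k$
\[
\delta_\e(t)=\delta_\e(a_k)+\big(1-e^{-(t-a_k)/\e}\big)M_{F_k}\big(f_\e(t)-A\delta_\e(a_k)\big)+O(\e).
\]
In the limit, $I_k$ shrinks to $\{\tau_k\}$ for $k\le m$. Consider the problem of finding $\delta$ that starts from zero, is constant between the $I_k$ and satisfies
\begin{equation}\label{linear}
\delta(t+)=\delta(a_k-)+\theta_kM_{F_k}\big(f(t)-A\delta(a_k-)\big)\ \text{ for }t\in I_k,\qquad f=h-\kappa'(\HH(\hat q))\int_0^\cdot\delta\,ds .
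\end{equation}
Here $\theta_k=1$ for $k>m$. This is a linear Volterra problem, so it has a unique solution $\delta^\theta$ for each $\theta=(\theta_1,\dots,\theta_m)$. Take $\theta_k=1-e^{-s_k}$ for $k\le m$. The Arzel\`a--Ascoli theorem for $f_\e$ and induction over the intervals show that $\delta_\e\to\delta^\theta$, except at the points $a_k$. Hence
\[
\dual{\JJ_\e'(\ell_\e)}h\to\mathcal L(\theta):=(j'(\hat q),\delta^\theta)_{L^2}+\dual{\hat q(T)-q_d}{\delta^\theta(T)}+(\hat\ell,h)_U .
\]
Before $\tau_k$ the solution does not depend on $\theta_k$, and afterwards it depends affinely on the jump at $\tau_k$. So $\mathcal L$ is affine in each $\theta_k$ separately, and there is $\vartheta\in\{0,1\}^m$ with $\mathcal L(\theta)\le\mathcal L(\vartheta)$.

\emph{Step 3: $\mathcal L(\vartheta)$ is a limit of rate independent derivatives.} Discard the impulses with $\vartheta_k=0$ and choose $y_\e$ accordingly. In place of \eqref{constr}, put
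\[
\dot q^\e:=\sum_k\mathbf 1_{I_k}(v_k+\e n_k),\qquad z^\e:=(1-\e)\hat z+\e y_\e,\qquad\ell^\e:=z^\e+Aq^\e+\kappa(\HH(q^\e)).
\]
Now $\e$ is only a parameter: $q^\e=S_0(\ell^\e)$, and $\ell^\e\to\hat\ell$ in $U$. Fix $\e$. Let $q_\tau$ and $z_\tau$ be the state and driving force for the load $\ell^\e+\tau h$, and set
\[
\delta_\tau:=(q_\tau-q^\e)/\tau,\qquad w:=z_\tau-z^\e,\qquad f_\tau:=w/\tau+A\delta_\tau .
\]
By \eqref{lip}, $|\delta_\tau(t)|\le Ct$ and $|w|\le C\tau$, and the $f_\tau$ are uniformly Lipschitz continuous. For small $\tau$, the rate $\dot q_\tau$ vanishes outside any given neighbourhood of $\{0\}\cup\bigcup_kI_k$. It lies in $W_{F_k}$ on a fixed neighbourhood of $I_k$. There, with $F=F_k$,
\[
\frac12\frac d{dt}|w|_F^2=\tau\dual{M_Fw}{\dot f_\tau}-\dual w{\dot q_\tau}+\dual w{\dot q^\e}\le\big(C\tau-c\,\mathbf 1_{I_k}\big)|w|_F .
\]
Indeed, $\dual w{\dot q_\tau}\ge0$. On $I_k$ we also have $\dual w\nu\le0$ for all $\nu\in N_F$, and $\dot q^\e$ is a fixed vector in $\ri N_F$. By \eqref{seminorm}, this gives $\dual w{\dot q^\e}\le-c|w|_F$.

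It follows that $|w|_F=0$ on $[a_k+C\tau,b_k]$ and $|w(t)|_F\le C\tau(t-b_k)$ just after $b_k$. For $a$ slightly smaller than $a_k$ we have $\delta_\tau(t)-\delta_\tau(a)\in W_F$ near $I_k$, and therefore
\[
\delta_\tau(t)=\delta_\tau(a)+M_F\big(f_\tau(t)-A\delta_\tau(a)\big)-M_Fw(t)/\tau .
\]
As in Step 2, $\delta_\tau$ converges for $\tau\searrow0$, except at the points $a_k$. The limit solves \eqref{linear} on the present intervals, with all $\theta_k=1$ and with $q^\e$ in place of $\hat q$. In particular, $\JJ_0'(\ell^\e;h)$ exists. By the same compactness argument, these limits converge to $\delta^\vartheta$ as $\e\searrow0$. Thus
\[
\lim_{\e\searrow0}\dual{\JJ_\e'(\ell_\e)}h\le\mathcal L(\vartheta)=\lim_{\e\searrow0}\JJ_0'(\ell^\e;h)\le\JJ_0^\circ(\hat\ell;h).
\]
Letting $\eta\searrow0$ and using \eqref{double}, we obtain $\dual ph\le\JJ_0^\circ(\ell;h)$.

\emph{Step 4: Other viscosities.} If $V$ is not a multiple of $A$, some vector $\nu_1\neq0$ is not an eigenvector of $A^{-1}V$. Then there is $\nu_2$ with $\dual{A\nu_1}{\nu_2}=0\ne\dual{V\nu_1}{\nu_2}$. Normalize so that $\dual{A\nu_i}{\nu_i}=1$. Take
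\[
Z=\{z:\dual{\nu_1}z\le0,\ \dual{\nu_2}z\le0\},\qquad\kappa=0,\qquad j=0,\qquad q_d=A\nu_1 .
\]
Then $S_0(\ell)(t)=\sum_i\nu_i\max_{[0,t]}\dual{\nu_i}\ell$, and
\[
\JJ_0(\ell)=\tfrac12|q_d|^2-\max_{[0,T]}\dual{\nu_1}\ell+\tfrac12|S_0(\ell)(T)|^2+\tfrac12\|\ell\|_U^2 .
\]
For $h(t):=tA\nu_2$ this gives $\JJ_0^\circ(0;\pm h)=0$. So all elements of $\partial_C\JJ_0(0)$ vanish on $h$.

Let $F$ be the smallest face of $Z$. Let $\lambda$ consist of one atom at $T$, with mass $-A^{-1}(\Id-e^{-sAM_F})A\nu_1$. It satisfies (L1)--(L3) at $\ell=0$, and its gradient fulfils
\[
\dual ph=-sT\dual{M_FA\nu_1}{A\nu_2}+O(s^2).
\]
The number $\dual{M_FA\nu_1}{A\nu_2}$ is the off-diagonal entry of the inverse of the $2\times2$ matrix $(\dual{V\nu_i}{\nu_l})$, so it is not zero. Hence $p\notin\partial_C\JJ_0(0)$ for small $s>0$.
\end{proof}

\begin{example}[A limit that is not Clarke stationary]
Let $n=2$, $A=\Id$, $Z=(-\infty,0]^2$, $V^{-1}=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $j=0$ and $q_d=(1,0)$. Both components of
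\[
\mu:=\big(\Id-e^{-V^{-1}}\big)q_d=\Big(1-\frac{e^{-1}+e^{-3}}2,\ \frac{e^{-1}-e^{-3}}2\Big)
\]
are positive. Take $\kappa\equiv\mu\tanh T$ and $\bar\ell(t)=\mu\sinh t/\cosh T$. Then $q=0$ and $z(T)=0$. An atom of mass $-\mu$ at $T$ shows that $0\in D_0(\bar\ell)$, so Corollary~\ref{cor}(c) holds. However, $\JJ_0$ is the sum of a function of $\ell^1$ and a convex function of $\ell^2$ whose only minimizer is zero. Since $\bar\ell^2\ne0$, we have $0\notin\partial_C\JJ_0(\bar\ell)$.
\end{example}

\subsection*{The fatigue model}
From now on we assume \eqref{fatigue}, so that $\beta(z)=z^+$. We use the terminology of Scheel and Scholtes \cite{SS}. In products of $\xi$ with measures, it matters that $\xi$ is the left-continuous function from \eqref{adj}.

\begin{proposition}[The limit system is C-stationarity]\label{prop:C}
For the fatigue model, (L1)--(L3) hold if and only if, for $i=1,\dots,n$,
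\begin{equation}\label{C}
\dot q^i\xi^i=0\ \text{ a.e.},\qquad z^i\lambda^i=0\ \text{ and }\ \xi^i\lambda^i\ge0\ \text{ as measures on }(0,T].
\end{equation}
\end{proposition}

\begin{proof}
The matrix $M_F$ is the projector onto the coordinates that vanish on $F$. So (L1) is the first relation in \eqref{C}. Condition (L2) implies the other two relations for the non-atomic part of $\lambda$. Conversely, these relations give (L2): for $F=\{z\in Z:z^i=0\}$ let $\rho_F$ be the non-atomic part of $|\lambda^i|$, and let all other $\rho_F$ vanish.

The set $\GG(z)$ consists of the diagonal matrices with entries in $[0,1]$ whose $i$-th entry is $1$ if $z^i<0$. Moreover, $\xi^i(t)\in[0,1]\,\xi^i(t+)$ if and only if $\xi^i(t)(\xi^i(t+)-\xi^i(t))\ge0$. Since $\alpha\lambda^i(\{t\})=\xi^i(t+)-\xi^i(t)$, condition (L3) is equivalent to the last two relations in \eqref{C} for the atoms.
\end{proof}

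The approximating minimizers in \cite[Lem.~3.3]{B} satisfy Corollary~\ref{cor}(a). Hence the multiplier in \cite[Thm.~3.8]{B} is a measure, the adjoint state has bounded variation, and \eqref{C} holds without further restrictions on $\kappa$ and $j$.

M-stationarity requires in addition that $\lambda^i$ vanishes on $\{\xi^i<0\}$. In \cite[Rem.~4.1]{B} this appears as the open implication $q(T)<q_d\Rightarrow\lambda\xi=0$. It can fail for limits of viscous stationary points even when all residuals are zero.

\begin{example}[Exact stationary points whose limit is not M-stationary]\label{ex:C}
Let $n=\alpha=1$, $j=0$, $\kappa\equiv1$ and $q_d>\coth T$. For $s>0$ and small $\e$, define $w\in U$ by
\[
(w,h)_U=\frac1\e\int_{T-\e s}^Te^{-(T-t)/\e}h(t)\,dt\qquad\forall\,h\in U .
\]
As $\e\searrow0$, $w$ converges in $U$ to $(1-e^{-s})\sinh t/\cosh T$, locally uniformly in $s$. For small $\e$, it is a positive multiple of $\sinh t$ up to $T-\e s$ and strictly concave afterwards, with $\dot w(T)=0$. So $w$ is strictly increasing.

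For $\ell:=w/w(T-\e s)$, the viscous driving force is therefore negative before $T-\e s$ and positive afterwards. Thus $\JJ_\e$ is G\^ateaux differentiable at $\ell$, with multiplier
\[
\lambda_\e(t)=\e^{-1}(q_\e(T)-q_d)\,e^{-(T-t)/\e}\,\mathbf 1_{(T-\e s,T)}(t).
\]
Consequently, $\JJ_\e'(\ell)=0$ if and only if $q_\e(T)+1/w(T-\e s)=q_d$. The left-hand side is continuous in $s$. Since $0\le q_\e(T)\le\ell(T)-1\to0$, it converges locally uniformly to $\coth T/(1-e^{-s})$, which crosses the level $q_d$.

The intermediate value theorem now gives exact stationary points $\ell_\e$ converging to $\bar\ell=\sinh t/\sinh T$. In the limit, $q=0$, the measure $\lambda$ is an atom of mass $-\coth T$ at $T$, and $\xi\equiv\coth T-q_d<0$. Both $\bar\ell$ and $-\bar\ell$ are strict descent directions of $\JJ_0$ at $\bar\ell$.
\end{example}

Second-order information excludes such limits.

\begin{theorem}[Limits of viscous local minimizers]\label{thm:M}
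Consider the fatigue model and assume that $j'$ is locally Lipschitz continuous. Let $\ell_\e$ be local minimizers of \eqref{P} with $\ell_\e\rightharpoonup\bar\ell$ in $U$ along a sequence $\e\searrow0$. Then $0\in D_0(\bar\ell)$, and the associated pair $(\xi,\lambda)$ satisfies \eqref{C} and
\[
|\lambda^i|\big(\{t\in(0,T]:\xi^i(t)<0\}\big)=0,\qquad i=1,\dots,n .
\]
\end{theorem}

\begin{proof}
Corollary~\ref{cor} and Proposition~\ref{prop:C} give $0\in D_0(\bar\ell)$ and \eqref{C}. We use the subsequence and the set $E$ from the proof of Theorem~\ref{thm:limit}. All constants below are independent of $\e$.

By \eqref{grad}, $\dot\ell_\e(t)=-\Lambda_\e(t)-\int_t^T\ell_\e\,ds$ is uniformly bounded. So $u_\e:=\ell_\e-\kappa(\HH(q_\e))$ satisfies $|\dot u_\e|\le L$ for some $L$. From $\dot z_\e=\dot u_\e-\alpha z_\e^+/\e$ and $z_\e(0)\le0$ we get $\alpha(z_\e^i)^+/\e\le L$, and hence
\begin{equation}\label{zlip}
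|\dot z_\e^i|\le2L .
\end{equation}

Fix $i$ and $t_0$ with $\xi^i(t_0)=-4c_0<0$. We show that $\lambda^i$ vanishes near $t_0$. By \eqref{visc}, $\lambda_\e^i=\gamma\xi_\e^i$ with $0\le\gamma\le1/\e$. Here $\gamma=1/\e$ where $z_\e^i>0$, and $\gamma=0$ where $z_\e^i<0$. Choose $a<t_0<b$, with $b=T$ if $t_0=T$, such that $a\notin E$, $\xi^i(a)<-3c_0$ and $\int_a^b|g|\,dt<c_0$. As long as $\xi_\e^i$ is negative, $\dot\xi_\e^i=\alpha\gamma\xi_\e^i-g_\e^i\le|g_\e|$. Together with Proposition~\ref{prop:bound}, this gives for small $\e$
\begin{equation}\label{neg}
\xi_\e^i\le-c_0\ \text{ on }[a,b],\qquad\int_a^b\gamma\,dt\le C .
\end{equation}

Let $\psi:[0,T]\to[0,1]$ be smooth, supported in $[a,b]$ and equal to $1$ on a relatively open interval $I\ni t_0$. Put $\zeta(t):=\psi(t)\exp(-\alpha\int_a^t\gamma\,ds)$. By \eqref{neg}, $\zeta\ge c$ on $I$. For $\tau\in\R$, define a viscous solution with $q_\tau(0)=0$ by
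\[
z_\tau:=z_\e+\tau\zeta e_i,\qquad\e\dot q_\tau:=z_\tau^+,\qquad\ell_\tau:=z_\tau+\alpha q_\tau+\kappa(\HH(q_\tau)),
\]
where $e_i$ is the $i$-th unit vector. Set $Q(\tau):=\|q_\tau-q_\e\|_\infty^2+\|\ell_\tau-\ell_\e\|_U^2$. For fixed $\e$, we have $Q(\tau)=O(\tau^2)$.

We expand $j$ and $\kappa$ to first order and use \eqref{adj}, \eqref{grad} and $\|\lambda_\e\|_{L^1}\le C$. For small $|\tau|$, local optimality gives
\[
0\le\JJ_\e(\ell_\tau)-\JJ_\e(\ell_\e)\le\int_0^T\Big(\frac{\xi_\e^i}\e\big[(z_\e^i+\tau\zeta)^+-(z_\e^i)^+\big]-\tau\lambda_\e^i\zeta\Big)dt+CQ(\tau).
\]
Adding the inequalities for $\tau>0$ and $-\tau$, and using \eqref{neg}, we find
\begin{equation}\label{second}
\frac{c_0}\e\int_0^T\big(\tau\zeta-|z_\e^i|\big)^+dt\le C\big(Q(\tau)+Q(-\tau)\big).
\end{equation}
In particular, $\zeta=0$ a.e.\ on $\{z_\e^i=0\}$. Therefore $(\dot q_\tau-\dot q_\e)/\tau\to\gamma\zeta e_i$ in $L^2$ as $\tau\to0$. By the choice of $\zeta$,
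\[
\int_0^T\gamma\zeta\,dt\le\frac1\alpha,\qquad|\dot\zeta+\alpha\gamma\zeta|\le|\dot\psi| .
\]
It follows that $\limsup_{\tau\to0}Q(\tau)/\tau^2\le C$, uniformly in $\e$.

Suppose that $z_\e^i$ has a zero in $I$. By \eqref{zlip}, the integral in \eqref{second} is then at least $c\tau^2$ for small $\tau$. This gives $1/\e\le C$, which is false for small $\e$. So $z_\e^i$ has a strict sign on $I$. It cannot be positive, because \eqref{neg} would then give $|I|/\e\le C$. Hence $z_\e^i<0$ and $\lambda_\e^i=0$ on $I$ for all small $\e$. The limit $\lambda^i$ thus vanishes on $I$ as well.
\end{proof}

\begin{remark}
The proof remains valid if $\frac12\|\ell-\bar\ell\|_U^2$ is added to the viscous objectives, because $0\in D_0(\bar\ell)$ implies that $\bar\ell$ is Lipschitz continuous. The implication asked for in \cite[Rem.~4.1]{B} can therefore be obtained by vanishing viscosity. By Example~\ref{ex:C}, any such derivation has to use more than the stationarity of the viscous solutions.
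\end{remark}

\end{document}
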